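\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Most Probable Balls and the Regularity of Their Centres in Bayesian Nonparametric Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a posterior with Gaussian prior on a Banach space, the MAP estimator is defined through the centres $z^\delta$ of the most probable balls of radius $\delta$. Their limits as $\delta\to0$ lie in the Cameron--Martin space $E$. We ask whether this smoothness is already present at positive radius. We prove that it is on Hilbert spaces. Our main result is that it is also present for scalar conditioned diffusions in the supremum norm. A most probable tube exists for every width, and its centre is Lipschitz up to a logarithmic correction at the observation times, uniformly for small widths. In both settings the centres approach the MAP estimators in the norm of $E$. In general Banach spaces the answer is negative. For one convex least-squares potential with a single observation, $z^\delta$ lies outside $E$ for every $\delta>0$ in one norm, and fails to exist for every $\delta>0$ in another.
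\end{abstract}

\section{Introduction}

Let $\mu_0$ be a centred Gaussian measure on a separable Banach space $X$, with Cameron--Martin space $E$, and let $\mu$ be the probability measure given by
\begin{equation}\label{e:mu}
\frac{d\mu}{d\mu_0}(u)\propto\exp\bigl(-\Phi(u)\bigr).
\end{equation}
Posteriors in Bayesian inverse problems and laws of conditioned diffusions have this form. Dashti, Law, Stuart and Voss \cite{DLSV} defined the \emph{maximum a posteriori} (MAP) estimator of $\mu$ by means of the centres $z^\delta$ of the most probable balls of radius $\delta$. They identified the limits of these centres with minimisers of the Onsager--Machlup functional
\[
I(u)=\Phi(u)+\tfrac12\|u\|_E^2 .
\]
The MAP estimator therefore lies in $E$, a set of measure zero. For diffusions, \cite[\S6.1]{DLSV} explains this by noting that the estimator is the centre of a tube, and that the centre is more regular than the paths around it. What is proved, however, concerns only the limit. We ask about the centres themselves:
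\begin{quote}
\emph{Does $z^\delta$ belong to $E$ when $\delta>0$ is fixed, and does it converge to a MAP estimator in the norm of $E$?}
\end{quote}

In finite dimensions there is nothing to ask, since $E=X$. In infinite dimensions no penalty enforces a positive answer. The mass of a ball is continuous on $X$ as a function of its centre, so centres outside $E$ come arbitrarily close to being optimal. The standard estimates only place $z^\delta$ within distance $\delta$ of a bounded subset of $E$. They allow $I(z^\delta)=\infty$ for every $\delta$.

The answer depends on the geometry of $X$. Theorem~\ref{t:diag} gives a positive answer on Hilbert spaces. Theorem~\ref{t:counter} shows that, under the hypotheses of \cite{DLSV}, the centres can lie outside $E$ for all $\delta$, and can even fail to exist for all $\delta$. Our main result, Theorem~\ref{t:tube}, treats the diffusions, bridges and smoothing problems of \cite[\S6]{DLSV} in the supremum norm. For every $\delta$ a most probable tube exists, and its centre satisfies
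\[
|(z^\delta)'(t)|\le C\Bigl(1+\sum_j\log_+\frac{\delta^2}{|t-t_j|}\Bigr).
\]
Here the $t_j$ are the observation times, and $C$ stays bounded as $\delta\to0$. No convexity or nondegeneracy is assumed. The mechanism is that an optimal tube balances the probability fluxes at its two walls, and the time derivative of this balance obeys a maximum principle.

The sections are arranged as follows:
\begin{itemize}
\item section~\ref{s:setup} fixes the assumptions and recalls the Gaussian estimates we need;
\item section~\ref{s:diag} treats diagonal priors, which include all nondegenerate Gaussian priors on Hilbert spaces;
\item section~\ref{s:counter} contains the counterexamples;
\item section~\ref{s:tube} proves existence, regularity and convergence of most probable tubes;
\item section~\ref{s:appl} applies the results to fluid mechanics and conditioned diffusions.
\end{itemize}

We end the introduction with earlier work. The argument of \cite{DLSV} was completed on Hilbert spaces by Kretschmann \cite{Kre}, on $\ell^p$ by Klebanov and Wacker \cite{KW}, and on all separable Banach spaces by Lambley \cite{Lam}. The general proof uses approximate maximisers and gives convergence in $X$; it is not affected by our counterexamples. Lambley and Sullivan \cite{LS} studied the existence of exact maximisers, which they call radius-$r$ modes. They proved it for reweighted product measures on $\ell^p$, and stressed how little was known for reweighted Gaussians on Banach spaces. Schmidt \cite{Sch} proved existence on separable dual spaces for measures that do not charge spheres, and gave examples of non-existence on Banach spaces. The point of our non-existence example is that it comes from a convex, locally Lipschitz least-squares potential. The space $C[0,T]$ is not a dual space, and we know of no earlier existence theorem covering the diffusions considered here. Nor do we know of earlier results on the Cameron--Martin regularity of $z^\delta$ for non-Gaussian $\mu$. In physics, Kappler and Adhikari \cite{KA1,KA2} study most probable tubes of finite radius by expansions in the radius, assuming that the centre is twice differentiable.

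Our tools are classical. Section~\ref{s:diag} uses two-point symmetrisation, as in \cite{BT}. Section~\ref{s:tube} uses the four functions theorem \cite{AD,KR} and integral equations for exit densities \cite{BGNR,Can}. The plan of imposing a gradient constraint and then removing it comes from the Hilbert--Haar theory of variational problems; see \cite{HS}.

\section{Set-up}\label{s:setup}

We make the assumption of \cite[Theorem~3.5]{DLSV}.

\begin{assumption}\label{a:phi}
The potential $\Phi\colon X\to\R$ is bounded below and Lipschitz on bounded sets.
\end{assumption}

Write $B^\delta(z)$ for the open ball in $X$. Since normalisation plays no role, we put
\[
J^\delta(z)=\int_{B^\delta(z)}e^{-\Phi}\,d\mu_0,\qquad J_0^\delta(z)=\mu_0\bigl(B^\delta(z)\bigr).
\]

\begin{definition}
A \emph{$\delta$-mode} is a maximiser of $J^\delta$ over $X$.
\end{definition}

Suppose that $\mu_0$ has full support. Then spheres are null sets, so $J^\delta$ is continuous. For $z\in X$ and $h\in E$ we have
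\begin{align}
J_0^\delta(z)&\le J_0^\delta(0)\exp\bigl(-\tfrac12\inf\{\|k\|_E^2:k\in E,\ \|k-z\|_X\le\delta\}\bigr),\label{e:upper}\\
J_0^\delta(h)&\ge J_0^\delta(0)\exp\bigl(-\tfrac12\|h\|_E^2\bigr).\label{e:lower}
\end{align}
For \eqref{e:upper}, which contains Anderson's inequality $J_0^\delta(z)\le J_0^\delta(0)$, see \cite{KLL} or \cite[Proposition~3.1]{Lam}. Inequality \eqref{e:lower} follows from the Cameron--Martin formula and Jensen's inequality. The embedding $E\subset X$ is compact \cite{Bog}. The functional $I$ has minimisers, and these are exactly the MAP estimators \cite[Theorem~1.1]{Lam}. The following lemma is essentially contained in \cite{DLSV,Lam}.

\begin{lemma}\label{l:basic}
Let Assumption~\ref{a:phi} hold and let $\mu_0$ have full support.
\begin{itemize}
\item[i)] For each $\delta_1>0$ there is $R_0$ such that $J^\delta(z)\le\frac12J^\delta(0)$ whenever $\|z\|_X\ge R_0$ and $\delta\le\delta_1$. It depends on $\Phi$ only through a lower bound on $X$ and an upper bound on $B^{\delta_1}(0)$.
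\item[ii)] Every sequence of $\delta$-modes with $\delta\to0$ has a subsequence converging in $X$ to a MAP estimator.
\end{itemize}
\end{lemma}

\begin{proof}
Part i) follows from \eqref{e:upper} and $\|k\|_E\ge c\|k\|_X$. For ii), let $z^*$ minimise $I$. From $J^\delta(z^\delta)\ge J^\delta(z^*)$, \eqref{e:upper} and \eqref{e:lower} we obtain $k^\delta\in E$ with $\|k^\delta-z^\delta\|_X\le\delta$ and $I(k^\delta)\le I(z^*)+O(\delta)$. A subsequence of $k^\delta$ converges weakly in $E$ and strongly in $X$, and its limit minimises $I$.
\end{proof}

\section{Most Probable Balls for Diagonal Priors}\label{s:diag}

In this section $X$ has a normalised Schauder basis $(e_k)$, and its norm is invariant under changes of sign of the coordinates. The norm is then nondecreasing in the modulus of each coordinate. Under $\mu_0$ the coordinates $u_k$ are independent with laws $N(0,\lambda_k)$, $\lambda_k>0$. Every nondegenerate centred Gaussian measure on a Hilbert space is of this type, with $\sum_k\lambda_k<\infty$.

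\begin{theorem}\label{t:diag}
Let Assumption~\ref{a:phi} hold. Given $\delta_1>0$, let $R_0$ be as in Lemma~\ref{l:basic} and let $L$ be a Lipschitz constant of $\Phi$ on $B^{R_0+\delta_1}(0)$.
\begin{itemize}
\item[i)] For every $\delta\le\delta_1$ there is a $\delta$-mode, and every $\delta$-mode satisfies $|z_k|\le L\lambda_k$ for all $k$.
\item[ii)] If $\sum_k\lambda_k<\infty$, these $\delta$-modes lie in one compact subset of $E$, on which $\|z\|_E^2\le L^2\sum_k\lambda_k$. The convergence in Lemma~\ref{l:basic}~ii) then holds in $E$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $\|z\|_X\le R_0$ and $z_k>L\lambda_k$. Let $S$ be the reflection of the $k$th coordinate about $s=(z_k+L\lambda_k)/2$. It is an isometry, and $Sz$ is obtained from $z$ by replacing $z_k$ with $L\lambda_k$. The set $A=B^\delta(z)\setminus B^\delta(Sz)$ has nonempty interior, and $u_k>s$ on $A$. Hence
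\[
J^\delta(Sz)-J^\delta(z)=\int_A\Bigl(e^{\Phi(u)-\Phi(Su)+2s(u_k-s)/\lambda_k}-1\Bigr)e^{-\Phi(u)}\mu_0(du)>0,
\]
because the first exponent is at least $2(u_k-s)(s/\lambda_k-L)>0$. The case $z_k<-L\lambda_k$ is symmetric. So every $\delta$-mode lies in $Q=\{z:|z_k|\le L\lambda_k\text{ for all }k\}$.

Finitely many reflections move any finitely supported $z$ with $\|z\|_X\le R_0$ into $Q$. By continuity, $\sup_XJ^\delta=\sup_QJ^\delta$. Jensen's inequality gives
\[
\sqrt{2/\pi}\,\Bigl\|\sum_{k=i}^j\sqrt{\lambda_k}\,e_k\Bigr\|_X\le\bbE\Bigl\|\sum_{k=i}^ju_ke_k\Bigr\|_X\to0\qquad(i,j\to\infty).
\]
Thus $\sum_k\lambda_ke_k$ converges and $Q$ is compact in $X$, which proves i). For ii), note that $\|z\|_E^2=\sum_kz_k^2/\lambda_k$ and that $z_k^2/\lambda_k\le L^2\lambda_k$ on $Q$. So $Q$ is compact in $E$.
\end{proof}

\section{Bayesian Inversion with Rough or Missing Centres}\label{s:counter}

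We now show that Theorem~\ref{t:diag} needs both the summability and the symmetry of the norm. Divide $\mathbb N$ into consecutive blocks $A_n$ with $2^n$ elements, $n\ge1$. Let the $u_k$ be independent with laws $N(0,\lambda_k)$, where $\lambda_k=n^{-2}$ for $k\in A_n$. Put
\[
b_n(u)=n^32^{-n}\sum_{k\in A_n}u_k ,
\]
which has law $N(0,n^42^{-n})$. We consider the spaces
\[
X_1=c_0,\qquad X_2=\{u\in c_0:b_n(u)\to0\},\qquad\|u\|_{X_2}=\max\bigl(\|u\|_\infty,\sup_n|b_n(u)|\bigr).
\]
Both are Banach spaces in which the finitely supported sequences are dense. By the Borel--Cantelli lemma, the law $\mu_0$ of $(u_k)$ is a Gaussian measure of full support on each of them.

We observe $G(u)=\sup_ku_k\ge0$ with standard normal noise and obtain the value $0$, so that $\Phi=\frac12G^2$. This potential is convex and satisfies Assumption~\ref{a:phi} on both spaces. The unique MAP estimator is $0$.

\begin{theorem}\label{t:counter}
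Let $\delta>0$ be arbitrary.
\begin{itemize}
\item[i)] On $X_1$ there are $\delta$-modes, and none of them belongs to $E$.
\item[ii)] On $X_2$ there is no $\delta$-mode.
\end{itemize}
\end{theorem}

\begin{lemma}\label{l:tail}
If $z$ is a $\delta$-mode on $X_1$ or $X_2$, then $z_k/\lambda_k\to-\kappa$ for some $\kappa>0$.
\end{lemma}

\begin{proof}
Put $B=B^\delta(z)$ and $a(x)=\int_B\exp\bigl(-\frac12\max(x,G)^2\bigr)d\mu_0$. The open set $B\cap\{G<\delta\}$ is nonempty. Otherwise $\Phi\ge\delta^2/2$ on $B$, whereas $\Phi<\delta^2/2$ on $B^\delta(0)$, and Anderson's inequality would give $J^\delta(z)<J^\delta(0)$. Hence $a(\delta)=e^{-2\delta\kappa}a(-\delta)$ for some $\kappa>0$.

Let $k\in A_n$. Define $B_k\supset B$ by dropping the one or two constraints that involve $u_k$. Define $a_k$ like $a$, with $B_k$ and $\sup_{j\ne k}u_j$ in place of $B$ and $G$. By dominated convergence, $a_k\to a$ uniformly. With $\gamma_k$ the density of $u_k$, set
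\[
H_k(s)=\int_{s-\delta}^{s+\delta}\gamma_k(x)a_k(x)\,dx .
\]
On $X_1$ this equals $J^\delta(z+(s-z_k)e_k)$. On $X_2$ we have $b_n(z)\to0$. So for $|s-z_k|\le1$ and large $k$, the two quantities differ by at most
\begin{equation}\label{e:blockerr}
\mu_0(|b_n|>\delta/2)\le2\exp\bigl(-\delta^22^n/(8n^4)\bigr).
\end{equation}
Since $z_k\to0$, we have, uniformly for $|s-z_k|\le\lambda_k$,
\[
H_k'(s)=\gamma_k(s-\delta)\,a_k(s-\delta)\Bigl(e^{-2\delta(s/\lambda_k+\kappa+o(1))}-1\Bigr).
\]
Suppose that $|z_k/\lambda_k+\kappa|\ge2\eps$ for some $\eps\in(0,1)$ and infinitely many $k$. For large such $k$, move $s$ from $z_k$ by $\eps\lambda_k$ towards $-\kappa\lambda_k$. This increases $H_k$ by at least $cn^{-2}e^{-\delta^2n^2}$, with $c>0$ independent of $k$. The gain eventually exceeds twice the bound \eqref{e:blockerr}, contradicting the maximality of $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:counter}]
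On $X_1$, existence follows from Theorem~\ref{t:diag}. Lemma~\ref{l:tail} gives $\sum_kz_k^2/\lambda_k=\infty$, because $\sum_k\lambda_k=\infty$. On $X_2$ the lemma gives $b_n(z)\sim-\kappa n$, which is impossible for $z\in X_2$.
\end{proof}

\section{Most Probable Tubes}\label{s:tube}

Now let $X=C[0,T]$ with the supremum norm. Let $\mu_0$ be the law of standard Brownian motion (the \emph{free case}) or of the Brownian bridge from $0$ to $0$ (the \emph{pinned case}). Its support $X_0$ consists of the paths that vanish at $0$, and also at $T$ in the pinned case. We have $E=X_0\cap H^1$ and $\|z\|_E=\|z'\|_{L^2}$.

\begin{assumption}\label{a:tube}
For some $n\ge0$ and $0<t_1<\dots<t_n<t_{n+1}=T$,
\begin{equation}\label{e:Phi}
\Phi(u)=\int_0^TV\bigl(t,u(t)\bigr)\,dt+\sum_{j=1}^{n+1}g_j\bigl(u(t_j)\bigr).
\end{equation}
The functions $V(t,x)$ and $g_j(x)$ are continuous, bounded below, and locally Lipschitz in $x$, uniformly in $t$. In the pinned case $g_{n+1}=0$.
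\end{assumption}

\begin{theorem}\label{t:tube}
Let Assumption~\ref{a:tube} hold.
\begin{itemize}
\item[i)] For every $\delta>0$ there is a $\delta$-mode. There is $C<\infty$ such that every $\delta$-mode $z$ belongs to $E$ and satisfies
\begin{equation}\label{e:main}
|z'(t)|\le C\Bigl(1+\sum_{j=1}^n\log_+\frac{\delta^2}{|t-t_j|}\Bigr)\quad\text{for a.e. }t .
\end{equation}
\item[ii)] One constant $C$ serves for all sufficiently small $\delta$.
\item[iii)] Suppose also that $V_x$ and the $g_j'$ exist and are continuous. Then every sequence of $\delta$-modes with $\delta\to0$ has a subsequence that converges to a MAP estimator in $W^{1,p}$ for all $p<\infty$, and in particular in $E$. If $n=0$, it converges in $W^{1,\infty}$.
\end{itemize}
\end{theorem}

The theorem will follow from a proposition about tubes of radius one. Until subsection~\ref{ss:final} we take $\delta=1$ and write $J=J^1$. We suppose that $\Phi$ has the form \eqref{e:Phi}, with $V$ continuous and globally $L$-Lipschitz in $x$, and each $g_j$ globally $\Lambda$-Lipschitz, where $L,\Lambda>0$. No lower bound is needed here. Put
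\[
K=L+LT+(n+1)\Lambda,\qquad\Sigma=\{t_1,\dots,t_n\},\qquad d(t)=\min\bigl(1,\operatorname{dist}(t,\Sigma)\bigr).
\]
Let $d_0$ be the smallest gap between the points $0,t_1,\dots,t_{n+1}$, and let $s_0=\min(\frac12,\frac{d_0}4)$. Fix a smooth even function $\chi_1\colon\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\chi=\chi_1(\cdot/s_0)$ and
\[
\theta(t)=L\,t\,\chi(t)+L\,(T-t)\chi(T-t)+K\sum_{j=1}^n\chi(t-t_j)\log\frac1{|t-t_j|}.
\]
Then $\theta\ge0$ and $\|\theta\|_{L^1}\le(2n+1)K$. The sets
\[
\cK_M=\{z\in E:|z'|\le M+\theta\text{ a.e.}\}
\]
are convex and compact in $X_0$, and their union is dense.

\begin{proposition}\label{p:tube}
There is $M_0$, depending only on $L,\Lambda,T,\Sigma$, such that $\sup_{X_0}J$ is attained in $\cK_{M_0}$. There are $C_1,\eps_1>0$, depending only on $n$, such that it is attained in $\cK_{C_1K}$ whenever $K\le\eps_1$ and $d_0\ge1/\eps_1$.
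\end{proposition}

It suffices to prove this for smooth $V$ and $g_j$. Indeed, mollification preserves the Lipschitz constants, the corresponding functions $J$ converge uniformly on bounded sets, and $\cK_M$ is compact. So we assume smoothness in the lemmas below. We will maximise $J$ over $\cK_M$ and show that, for large $M$, the constraint has no effect.

\subsection{Order Properties}

For a curve $c$ on a compact time interval, let $\cT(c)$ be the set of continuous paths $w$ with $|w-c|<1$ on that interval.

\begin{lemma}\label{l:order}
Let $H$ be a positive continuous functional on paths.
\begin{itemize}
\item[i)] Let $H$ be nondecreasing, and let $c\le y$ be piecewise continuous. Let $W,\tilde W$ be the laws of Brownian motions started at points $x\le\tilde x$, or of bridges whose end points are ordered in this way, or let both be Brownian motion with Lebesgue initial measure. Then the densities $\rho,\tilde\rho$ of $w(t)$ under $1_{\cT(c)}W$ and $H1_{\cT(y)}\tilde W$ satisfy
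\[
\rho(\xi')\tilde\rho(\xi)\le\rho(\xi)\tilde\rho(\xi')\quad\text{for a.e. }\xi<\xi' .
\]
In particular, their normalised means are ordered.
\item[ii)] If $H$ is nonincreasing and $y\in X_0$, then $\int_{\cT(y)}H\,d\mu_0\le\int_{\cT(y\wedge0)}H\,d\mu_0$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the four functions theorem \cite{AD}, in the form of \cite[Theorem~2.1]{KR}. If nonnegative functions on $\R^N$ satisfy $f_1(w)f_2(\tilde w)\le f_3(w\vee\tilde w)f_4(w\wedge\tilde w)$, then $\int f_1\int f_2\le\int f_3\int f_4$ for every $\sigma$-finite product measure. The product of heat kernels along a time grid satisfies this hypothesis with all four functions equal. Also, $w\in\cT(c)$ and $\tilde w\in\cT(y)$ imply $w\vee\tilde w\in\cT(c\vee y)$ and $w\wedge\tilde w\in\cT(c\wedge y)$.

We may therefore apply the theorem on a grid, evaluating $H$ on linear interpolants, and then refine the grid. The boundaries of the tubes are null sets. For i), take an interval $A$ to the left of an interval $A'$, and use the four factors
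\[
1_{\cT(c)}1_{A'}(w(t)),\quad H1_{\cT(y)}1_A(w(t)),\quad H1_{\cT(y)}1_{A'}(w(t)),\quad1_{\cT(c)}1_A(w(t)),
\]
with the end conditions of $W,\tilde W,\tilde W,W$ respectively. For ii), use $H1_{\cT(y)}$, $1_{\cT(0)}$, $1_{\cT(y\vee0)}$ and $H1_{\cT(y\wedge0)}$, followed by Anderson's inequality $\mu_0(\cT(y\vee0))\le\mu_0(\cT(0))$.
\end{proof}

Let $\omega=L\,dt+\Lambda\sum_{j\le n+1}\delta_{t_j}$, a measure of mass at most $K$. Let $Q(t,s)\ge0$ be the covariance function of $\mu_0$, and note that $|\partial_tQ|\le1$.

\begin{lemma}\label{l:zM}
For $M>K$, the maximum of $J$ over $\cK_M$ is attained at some $z_M$ with $|z_M(t)|\le Kt$. In the pinned case we can also require $|z_M(t)|\le K(T-t)$.
\end{lemma}

\begin{proof}
Put $h=\int Q(\cdot,s)\,\omega(ds)$, so that $h\ge0$ and $|h'|\le K$. By the Cameron--Martin formula, $J(z)$ is a constant multiple of $\int_{\cT(z-h)}H\,d\mu_0$, where
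\[
H(w)=\exp\Bigl(-\Phi(h+w)-\int w\,d\omega\Bigr)
\]
is nonincreasing. Lemma~\ref{l:order}~ii) gives $J(z\wedge h)\ge J(z)$. Symmetrically, $J(z\vee(-h))\ge J(z)$. Both operations preserve $\cK_M$.
\end{proof}

For $z\in E$, let $\bbE^z$ denote expectation under $\mu$ conditioned on $\cT(z)$, and let $m=\bbE^zu$. This measure has bounded density with respect to $\mu_0$, so $m\in E$. Differentiating the Cameron--Martin formula gives, for $k\in E$,
\begin{equation}\label{e:var}
\frac d{d\eps}\Big|_{\eps=0}\log J(z+\eps k)=-\int_0^Tm'k'\,dt-\bbE^z\bigl[D\Phi(u)k\bigr].
\end{equation}

\begin{lemma}\label{l:slow}
If $z\in\cK_M$ maximises $J$ over $X_0$, then
\[
|z(t)-z(s)|\le K|t-s|+4M+(4n+4)K .
\]
\end{lemma}

\begin{proof}
By \eqref{e:var}, $m=-\int Q(\cdot,s)\,\zeta(ds)$, where the signed measure $\zeta=\bbE^zD\Phi(u)$ satisfies $|\zeta|\le\omega$. Hence $|m'|\le K$. It remains to show that $|m-z|\le2M+(2n+2)K$.

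Reweighting a probability measure by $e^Y$, with $|Y|\le A$, changes the mean of a $[-1,1]$-valued variable by at most $A$. To see this, differentiate the mean under the weight $e^{\tau Y}$ with respect to $\tau$. Since $|\Phi-\Phi(z)|\le K$ on $\cT(z)$, we may take $\Phi=0$ at the cost of an error $K$.

Fix $t_0\in(0,T)$ and put $y(t)=z(t_0)+\|\theta\|_{L^1}+M|t-t_0|\ge z(t)$. Apply Lemma~\ref{l:order}~i) with $c=z$ and $H(u)=e^{Mu(T)}$. Start the upper process at $y(0)$, and in the pinned case end it at $y(T)$. Under the upper law, $w=u-y$ has the symmetric law $\mu_0(\,\cdot\mid\cT(0))$ reweighted by $e^{2Mw(t_0)}$. Thus $m(t_0)\le y(t_0)+2M$. The lower bound is symmetric.
\end{proof}

\subsection{The Boundary Fluxes}

Fix $z\in\cK_M$. Under $\bbE^z$, the density of $u(t)-z(t)$ on $(-1,1)$ is a product $p(t,x)q(t,x)$ of the Feynman--Kac weights of the past and the future. Both factors vanish at $x=\pm1$, and
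\begin{equation}\label{e:pq}
p_t=\tfrac12p_{xx}+z'p_x-Vp,\qquad-q_t=\tfrac12q_{xx}-z'q_x-Vq .
\end{equation}
Here $V$ and $g_j$ are evaluated at $z(t)+x$. At the observation times, $p(t_j+)=e^{-g_j}p(t_j-)$ and $q(t_j-)=e^{-g_j}q(t_j+)$. The factor $p$ starts from a point mass at $0$. Up to a constant, $q$ ends at $e^{-g_{n+1}}$ in the free case and at a point mass at $0$ in the pinned case.

The Dirichlet heat semigroup maps $L^\infty$ to $C^1[-1,1]$ with norm $O(t^{-1/2})$, and $z'\in L^3$. Duhamel's formula therefore shows that, apart from the stated jumps, $p$ is continuous on $(0,T]$ and $q$ on $[0,T)$ with values in $C^1[-1,1]$. Both are smooth up to $x=\pm1$ on open time intervals that avoid $\Sigma$ and on which $z$ is smooth.

The boundary derivatives do not vanish. To see this, let $p^c$ be the density for the tube $\cT(c)$ without weights, so that $p$ is comparable to $p^z$. Girsanov's theorem and the Cauchy--Schwarz inequality give
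\begin{equation}\label{e:CS}
(p^0)^2\le e^{\int(c')^2}\,p^c\,p^{-c}.
\end{equation}
At a fixed positive time, $p^0$ is comparable to $1-|x|$ and $p^{-z}\le C(1-|x|)$. Hence $p_x(t,\pm1)\ne0$. The same argument applies to $q$.

Define
\[
\Gamma(t)=\int_{-1}^1p_xq\,dx-\bbE^z\Bigl[\int_t^TV_x\bigl(s,u(s)\bigr)ds+\sum_{t_j>t}g_j'\bigl(u(t_j)\bigr)\Bigr],\qquad
R(t)=\log\frac{(p_xq_x)(t,1)}{(p_xq_x)(t,-1)} .
\]

\begin{lemma}\label{l:Gamma}
The derivative \eqref{e:var} equals $\int_0^T\Gamma k'\,dt$. The functions $\Gamma$ and $R$ are continuous on $(0,T)$, and $\Gamma(T-)=0$ in the free case. At times $t\notin\Sigma$ near which $z$ is smooth, $\Gamma'(t)$ has the sign of $-R(t)$.
\end{lemma}

\begin{proof}
Differentiating $m=z+\int xpq\,dx$ with the weak form of \eqref{e:pq} gives $m'=-\int p_xq\,dx$. This proves the first claim. At $t_j$ the first term of $\Gamma$ jumps by $-\int g_j'pq\,dx$, which cancels the jump of the second. The products $(p_xq_x)(t,\pm1)$ do not jump. In the free case, integration by parts shows that $\int p_xq\,dx\to\bbE^zg_{n+1}'(u(T))$ as $t\to T$. Finally, \eqref{e:pq} gives
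\[
\frac d{dt}\int p_xq\,dx=\int(p_xq_t-p_tq_x)\,dx=-\tfrac12\bigl[p_xq_x\bigr]_{-1}^1-\int V_xpq\,dx ,
\]
so $\Gamma'=-\frac12[p_xq_x]_{-1}^1$.
\end{proof}

The key step is the following maximum principle.

\begin{lemma}\label{l:key}
There are constants $M_0>K$, $C_1>4n+10$ and $\eps_1>0$, with the dependence stated in Proposition~\ref{p:tube}, for which the following holds. Let $z\in\cK_M$ satisfy $z'=M+\theta$ on an interval $(a,b)$. Then $R'<0$ on $(a,b)\setminus\Sigma$ in each of these cases:
\begin{itemize}
\item[(A)] $M\ge M_0$ and $\|z\|_X\le KT$;
\item[(B)] $K\le\eps_1$, $d_0\ge1/\eps_1$, $M\ge C_1K$, and $|z(t+6)-z(t)|\le5M$ for all $t\in[0,T-6]$.
\end{itemize}
\end{lemma}

We prove it in subsection~\ref{ss:key}, after two further lemmas. First we separate the past from the future. Put
\[
r(t)=\log\bigl|p_x(t,1)/p_x(t,-1)\bigr| .
\]
The function $\hat p(t,x)=q(T-t,-x)$ solves a problem of the same form as $p$, for the curve $\hat z(t)=-z(T-t)$, whose slope is $z'(T-t)$. The only difference is that in the free case it starts from Lebesgue measure, weighted by the exponential of a $\Lambda$-Lipschitz function. We call this a \emph{diffuse start}. With hats denoting the quantities of this reversed problem,
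\begin{equation}\label{e:split}
R'(t)=r'(t)+\hat r'(T-t).
\end{equation}
We estimate $r'$ for both kinds of start, so that each estimate also applies to $\hat r'$.

For Brownian motion without weights in a tube $\cT(c)$, let $f_\pm$ be the densities of the time of first exit through the walls $c\pm1$. Thus $f_\pm=\mp\frac12p^c_x(\cdot,\pm1)$. Write $r_c=\log(f_+/f_-)$. Finally, put
\[
\lambda(t)=Lt+\Lambda\,\#\{j\le n:t_j<t\},\qquad v=\theta-\lambda,\qquad y(t)=z(t)-Mt-\int_0^t\lambda .
\]
Then $y'\le v$, with equality on $(a,b)$, and $v=0$ on $[0,s_0]$.

\begin{lemma}\label{l:compare}
Let $M>K$ and $t_0\in(a,b)\setminus\Sigma$. Let $c\le y$ be piecewise continuous on $[s,t_0]$ and smooth near $t_0$, with $c(t_0)=y(t_0)$ and $c'(t_0)=y'(t_0)$. Start Brownian motion in $\cT(c)$ in one of the following ways:
\begin{itemize}
\item[i)] $s=0$, and it starts at $c(0)$, or uniformly in the tube if $p$ has a diffuse start;
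\item[ii)] $s>0$, $c(s)+2\le y(s)$, and it starts at any point of the tube.
\end{itemize}
Then $r'(t_0)\le r_c'(t_0)+2L$.
\end{lemma}

\begin{proof}
Put $\beta=M+\lambda$ and substitute $u=w+\int_0^{\cdot}\beta$. By Girsanov's theorem and integration by parts, $e^{\beta(t_0)x}p(t_0,x)$ is proportional to the density of $w(t_0)-y(t_0)$ for Brownian motion restricted to $\cT(y)$ and weighted by
\[
H(w)=\exp\Bigl(Mw(0)+\int_0^{t_0}w\,d\lambda-\Phi_{[0,t_0]}\bigl(w+\textstyle\int_0^{\cdot}\beta\bigr)\Bigr).
\]
Here $\Phi_{[0,t_0]}$ collects the terms belonging to $[0,t_0]$, including the initial weight of a diffuse start. The functional $H$ is nondecreasing. So Lemma~\ref{l:order}~i) shows that
\[
P(x)=e^{\beta(t_0)x}\,p(t_0,x)/p^c(t_0,x)
\]
is nondecreasing. In case ii), apply that lemma conditionally on the path up to time $s$, at which time $w(s)>c(s)+1$, and then integrate.

At $x_0=\pm1$, equation \eqref{e:pq} and its $x$-derivative give $p_{xx}=-2z'p_x$ and $p_{xt}=\frac12p_{xxx}-(2z'^2+V)p_x$. Therefore
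\[
\log\frac{p(t_0,x_0+\xi)}{\xi\,p_x(t_0,x_0)}=-z'\xi+\tfrac13\bigl(\partial_t\log|p_x|+V+\tfrac12z'^2\bigr)\xi^2+O(\xi^3).
\]
The same expansion holds for $p^c$, with $c'$ in place of $z'$ and $V=0$. Since $c'(t_0)=z'(t_0)-\beta(t_0)$, the linear terms cancel in $\log P$. By monotonicity, the quadratic coefficient of $\log P$ is then nonpositive at $1$ and nonnegative at $-1$. Subtracting the two coefficients gives
\[
r'(t_0)-r_c'(t_0)\le V\bigl(t_0,z(t_0)-1\bigr)-V\bigl(t_0,z(t_0)+1\bigr)\le2L .\qedhere
\]
\end{proof}

The next lemma identifies the leading part of $r_c'$ as a half derivative of the velocity of the tube. For a function $v$, extended by zero to negative times, put
\[
\cD v(t)=\int_0^{s_0}\bigl(v(t)-v(t-s)\bigr)s^{-3/2}\,ds .
\]
In the lemma $v$ is a general function, and $\Sigma$ may be any set of at most $n$ points.

\begin{lemma}\label{l:volterra}
Let $S\le S_0$ and $A\le A_0$. Let $v$ vanish on $[0,s_0]$ and be smooth on $[0,S]\setminus\Sigma$, with $|v|\le Ad^{-1/8}$ and $|v'|\le Ad^{-9/8}$. Put $c(t)=\int_0^tv$. Start Brownian motion in $\cT(c)$ and in $\cT(0)$ from the same measure $\nu$ on $(-1,1)$, with mass at most $1$ and $\int\cos(\pi x/2)\,d\nu\ge\frac12$. Then on $(0,S]\setminus\Sigma$,
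\[
\bigl|r_c'-r_0'+\sqrt{2/\pi}\,\cD v\bigr|\le CAd^{-1/4},\qquad C=C(s_0,S_0,A_0,n).
\]
\end{lemma}

\begin{proof}
The left side vanishes for $t\le s_0$. Let
\[
\psi(s,x)=(2\pi)^{-1/2}\,x\,s^{-3/2}e^{-x^2/2s},\qquad\Delta=c(t)-c(t-s),
\]
so that $|\Delta|\le CAs^{7/8}$. Outside the tube, the free density equals the sum of the heat potentials of $f_+$ and $f_-$, by the strong Markov property. Differentiate this identity in space and approach the upper wall. The jump relation for heat potentials \cite[Chapter~14]{Can} gives the classical equation
\begin{equation}\label{e:volt}
f_++\cA f_++\cB f_-=\int\psi\bigl(t,1+c(t)-x\bigr)\,\nu(dx),
\end{equation}
where
\[
\cA\varphi(t)=\int_0^t\varphi(t-s)\psi(s,\Delta)\,ds,\qquad\cB\varphi(t)=\int_0^t\varphi(t-s)\psi(s,2+\Delta)\,ds .
\]
The equation for $f_-$ is obtained by reflecting $c$ and $\nu$.

The kernel $\psi$ and its first derivatives are bounded at the points $(s,2+\Delta)$. Moreover,
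\[
|\psi(s,\Delta)|\le CAs^{-5/8},\qquad\bigl|\psi_x(s,\Delta)-(2\pi)^{-1/2}s^{-3/2}\bigr|\le Cs^{-3/4}.
\]
Splitting the integrals at $s=d(t)/2$ gives, for $0<\gamma<1$ and $\frac38<\alpha<1$,
\begin{align*}
\int_0^t|v(t)-v(t-s)|\,s^{-1-\gamma}ds&\le CA\,d(t)^{-1/8-\gamma},\\
\int_0^td(t-s)^{-5/8}s^{-\alpha}ds&\le C\,d(t)^{3/8-\alpha}.
\end{align*}
Consider absolutely continuous $\varphi$ with $\varphi(0)=0$ and finite norm $\|\varphi\|_\beta=\operatorname*{ess\,sup}e^{-\beta t}d^{5/8}|\varphi'|$. Such functions are $\frac38$-H\"older continuous, and
\[
(\cA\varphi)'(t)=\int_0^t\varphi'(t-s)\psi(s,\Delta)\,ds+\int_0^t\varphi(t-s)\psi_x(s,\Delta)\bigl(v(t)-v(t-s)\bigr)ds .
\]
The bounds with $\gamma=\frac18$ and $\alpha=\frac58$ yield
\begin{equation}\label{e:Aprime}
(\cA\varphi)'=(2\pi)^{-1/2}\varphi\,\cD v+O\bigl(A\|\varphi\|_0\,d^{-1/4}\bigr).
\end{equation}
For $\beta\ge1$ we also have $|\varphi(t)|\le C\beta^{-3/8}e^{\beta t}\|\varphi\|_\beta$ and $e^{-\beta s}\le(\beta s)^{-1/8}$. Further, $|(\cB\varphi)'(t)|\le Cd^{-1/8}\sup_{[0,t]}|\varphi|$. The bounds with $\gamma=\frac12$ and $\alpha=\frac34$ therefore yield
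\begin{equation}\label{e:contr}
\|\cA\varphi\|_\beta+\|\cB\varphi\|_\beta\le C\beta^{-1/8}\|\varphi\|_\beta .
\end{equation}

Let $f^0_\pm$ be the exit densities for $\cT(0)$, and put $\varphi_\pm=f_\pm-f_\pm^0$. By their Fourier series, the $f^0_\pm$ have bounded derivatives on $[s_0/4,S_0]$, uniformly in $\nu$. Using a cutoff, write $f^0_+=f^1+f^2$, where $f^1(0)=0$, $\|f^1\|_0\le C$, and $f^2\ge0$ is supported in $[0,s_0/2]$ with integral at most $1$. Subtracting from \eqref{e:volt} its version for $c=0$ gives
\[
\varphi_++\cA\varphi_++\cB\varphi_-=-\cA f^1+e_+ .
\]
The remainder $e_+$ collects $\cA f^2$ and the changes in $\cB f^0_-$ and in the right side of \eqref{e:volt}. It vanishes on $[0,s_0]$ and involves $\psi$ only away from its singularity. Hence $|e_+'|\le CAd^{-1/8}$. There is a similar equation for $\varphi_-$.

By \eqref{e:contr}, with $\beta$ large, this system has a solution with $\|\varphi_\pm\|_0\le CA$. This is the actual pair $\varphi_\pm$, because a weakly singular Volterra system has at most one bounded solution. Now \eqref{e:Aprime} gives
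\[
\varphi_\pm'=\mp(2\pi)^{-1/2}f_\pm\,\cD v+O(Ad^{-1/4}).
\]
On $[s_0,S_0]$, the exit densities of $\cT(0)$ from a point $x$ are at least a constant times $\cos(\pi x/2)$. So $f^0_\pm\ge1/C$ there. The bound $f_\pm\le C$ holds for both $c$ and $-c$, so \eqref{e:CS} gives $f_\pm\ge1/C$. Dividing by $f_\pm$ and subtracting proves the lemma.
\end{proof}

\subsection{Proof of the Maximum Principle}\label{ss:key}

\begin{proof}[Proof of Lemma~\ref{l:key}]
Fix $t_0\in(a,b)\setminus\Sigma$ and write $d=d(t_0)$. The function $v=\theta-\lambda$ satisfies the hypotheses of Lemma~\ref{l:volterra} with $A=C(s_0)K$. Take $c'=v$ on $[0,t_0]$ and $c(t_0)=y(t_0)$. Then $c\le y$, since $y'\le v$. The starting laws in Lemma~\ref{l:compare}~i) are symmetric, so $r_0=0$. The two lemmas give
\begin{equation}\label{e:star}
r'(t_0)\le-\sqrt{2/\pi}\,\cD v(t_0)+CKd^{-1/4}.
\end{equation}
Here $C$ depends only on $n$, $s_0$, and upper bounds for $K$ and $t_0$.

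The logarithms in $\theta$ compensate for the jumps of $\lambda$. If $d<s_0/4$, then
\begin{align*}
\cD v(t_0)+\cD\hat v(T-t_0)={}&\int_{|s|<s_0}\bigl(\theta(t_0)-\theta(t_0+s)\bigr)|s|^{-3/2}ds\\
&-\int_0^{s_0}\bigl(\lambda(t_0+s)-\lambda(t_0-s)\bigr)s^{-3/2}ds .
\end{align*}
Since $\int_\R\log|1+s|\,|s|^{-3/2}ds=2\pi$, the first integral is $2\pi Kd^{-1/2}+O(K\log(1/d))$. The second is at most $2\Lambda d^{-1/2}+4L$. If $d\ge s_0/4$, the left side is $O(K)$. In both cases
\begin{equation}\label{e:barrier}
\sqrt{2/\pi}\,\bigl(\cD v(t_0)+\cD\hat v(T-t_0)\bigr)\ge Kd^{-1/2}-C(s_0,n)Kd^{-1/4}.
\end{equation}
By the symmetry in \eqref{e:split}, we may assume from now on that $t_0\ge T/2$.

\emph{Case (A).} Here constants may depend on $L,\Lambda,T,\Sigma$. By \eqref{e:split}, \eqref{e:star} and \eqref{e:barrier}, there is $\eta\in(0,1)$ such that $R'(t_0)<0$ if $d<\eta$. If $d\ge\eta$, then \eqref{e:star} gives $\hat r'(T-t_0)\le C_2$ for some constant $C_2$. It remains to show that $r'(t_0)<-C_2$ in that case.

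Let $\kappa$ bound $|v'(t)|$ where $d(t)\ge\eta/2$. Let $\rho(s)$ be the logarithmic flux ratio for Brownian motion started at $\frac12$ in the tube around $-\kappa s^2/2$. As $s\to0$, the probability of leaving through the top by time $s$, divided by that of leaving through the bottom, tends to infinity. So $\rho$ is unbounded above near $0$, and $\rho'$ is unbounded below. Fix $\tau<\min(\eta,T)/2$ with $\rho'(\tau)<-C_2-2L$. On $[t_0-\tau,t_0]$ put
\[
c(t)=y(t_0)+v(t_0)(t-t_0)-\tfrac12\kappa(t-t_0)^2\le y(t).
\]
Since $v\ge-K$ and $\|z\|_X\le KT$, we have $(y-c)(t_0-\tau)\ge(M-K)\tau-2KT$. This is at least $2$ when $M_0$ is large.

Apply Lemma~\ref{l:compare}~ii), starting at $c(t_0-\tau)+\frac12$. The curve $c$ differs from the parabola defining $\rho$ by a time shift and an affine function. By Girsanov's theorem, the affine function changes the logarithmic flux ratio only by a constant. Hence $r'(t_0)\le\rho'(\tau)+2L<-C_2$.

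\emph{Case (B).} Taking $\eps_1\le\frac12$, we have $s_0=\frac12$ and $K\le1$. Constants now depend only on $n$. Put $D=\min(M/2,\frac14)$.

We begin with a calculation in the straight tube. Let $\nu_0$ be the law of Brownian motion at a time at least $\ell$, conditioned to have stayed in $(-1,1)$, and started at $0$ or uniformly. It is symmetric, and it tends to $\frac\pi4\cos(\pi x/2)\,dx$ as $\ell\to\infty$. Let $\nu$ be its translate by $D$, restricted to $(-1,1)$, and put $a_k=\int\sin(k\pi(1-x)/2)\,d\nu$. For large $\ell$,
\[
a_1\ge\cos\frac{\pi D}2\int\cos\frac{\pi x}2\,d\nu_0\ge\frac12,\qquad
a_2\ge\sin(\pi D)\int\cos(\pi x)\,d\nu_0\ge\frac D2 ,
\]
because the two integrals tend to $\pi/4$ and $1/3$. Also $|a_k|\le1$ for all $k$. For even $k$, the eigenfunction extended by zero is odd and $(k\pi/2)$-Lipschitz, so $|a_k|\le k\pi D/2$. Started from $\nu$, the exit densities are
\[
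f^0_\pm(t)=\frac\pi4\sum_{k\ge1}(\pm1)^{k+1}k\,a_k\,e^{-k^2\pi^2t/8}.
\]
It follows that
\[
r_0'(\ell)=-\frac{3\pi^2}2\,\frac{a_2}{a_1}\,e^{-3\pi^2\ell/8}\bigl(1+o(1)\bigr)\qquad(\ell\to\infty),
\]
uniformly in $D$ and $\nu_0$. We can thus fix absolute constants $\ell\ge8$ and $c_1>0$ with $r_0'(\ell)\le-c_1D$.

Take $\eps_1\le1/(4\ell)$, so that $t_0\ge2\ell$, and put $t_*=t_0-\ell$. Define $c$ by
\[
c(t_0)=y(t_0),\qquad c'=\bigl(1-\chi(\cdot-t_*)\bigr)v\ \text{ on }(t_*,t_0],\qquad c=c(t_*+)+D\ \text{ on }[0,t_*].
\]
On $[t_*+1,t_0]$ we have $c\le y$ as before. For $t\le t_*+1$, the hypothesis on the increments of $z$ gives
\[
y(t)\ge y(t_0-6)-\|\theta\|_{L^1}\ge y(t_0)+M-(2n+1)K ,
\]
whereas $c(t)\le y(t_0)+K\ell+D$. So $c\le y$ on $[0,t_0]$ if $C_1\ge2(\ell+2n+1)$.

Start Brownian motion in $\cT(c)$ as in Lemma~\ref{l:compare}~i). Just after time $t_*$, its position relative to the centre has a law proportional to a measure $\nu$ of the kind considered above. Lemma~\ref{l:compare}, together with Lemma~\ref{l:volterra} on $[t_*,t_0]$, gives
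\[
r'(t_0)\le-c_1D-\sqrt{2/\pi}\,\cD v(t_0)+CKd^{-1/4}.
\]
For $\hat r'(T-t_0)$ we use the same estimate if $T-t_0\ge2\ell$, and \eqref{e:star} otherwise. With \eqref{e:barrier} we obtain
\[
R'(t_0)\le-c_1D-Kd^{-1/2}+CKd^{-1/4}\le-c_1D+C^2K .
\]
This is negative when $C_1$ is large and $\eps_1$ is small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:tube}]
Let $z=z_M$ be as in Lemma~\ref{l:zM}, and suppose that (A) or (B) holds. We first show that all the derivatives \eqref{e:var} vanish.

By convexity and Lemma~\ref{l:Gamma}, $z$ maximises $k\mapsto\int\Gamma k'$ over $\cK_M$. Hence
\[
z'=(M+\theta)\operatorname{sign}(\Gamma-\gamma)\quad\text{a.e. on }\{\Gamma\ne\gamma\}.
\]
Here $\gamma=0$ in the free case, and $\gamma$ is the Lagrange multiplier for $\int k'=0$ in the pinned case. Suppose that $(a,b)$ is a component of $\{\Gamma>\gamma\}$. Since $M>K$, Lemma~\ref{l:zM} excludes $a=0$, and in the pinned case it excludes $b=T$. In the free case $\Gamma(T-)=0$. So $\Gamma-\gamma$ vanishes at both ends of $(a,b)$. Therefore $\Gamma'$ is positive at some time and negative at a later one, and $R$ is first negative and later positive. But $R$ is continuous, and it decreases on $(a,b)$ by Lemma~\ref{l:key}. This contradiction gives $\Gamma\le\gamma$. The reflection $u\mapsto-u$ gives $\Gamma\ge\gamma$, so the derivatives vanish.

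The function $N(M)=\max_{\cK_M}J$ is nondecreasing. We have $(1-\eps/M)\cK_M\subset\cK_{M-\eps}$, and together with compactness this shows that $N$ is continuous. Under (A) or (B),
\[
N(M-\eps)\ge J\bigl((1-\eps/M)z_M\bigr)=N(M)-o(\eps),
\]
so the left derivative of $N$ vanishes. Thus $N$ is constant on every interval of values $M$ for which (A) or (B) holds. Condition (A) holds for all $M\ge M_0$, so $N(M_0)=\sup_{X_0}J$ by density.

Now let $K\le\eps_1$ and $d_0\ge1/\eps_1$. Let $M_*$ be the least $M\ge C_1K$ with $N(M)=\sup_{X_0}J$, and suppose that $M_*>C_1K$. As $M\uparrow M_*$, every cluster point of $z_M$ is a global maximiser lying in $\cK_{M_*}$. By Lemma~\ref{l:slow}, its increments over intervals of length $6$ are at most $4M_*+(4n+10)K<5M_*$. So (B) holds for all $M<M_*$ close to $M_*$. Then $N$ is constant to the left of $M_*$, contradicting minimality.
\end{proof}

\subsection{Proof of the Theorem}\label{ss:final}

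\begin{proof}[Proof of Theorem~\ref{t:tube}]
First we compare centres in $X$ and in $X_0$. Suppose $J^\delta(z)>0$. Let $z_i\in X_0$ be $z$ multiplied by $\min(1,it)$, and in the pinned case also by $\min(1,i(T-t))$. Every $u\in X_0\cap B^\delta(z)$ belongs to $B^\delta(z_i)$ for large $i$. Thus $J^\delta(z)\le\liminf_iJ^\delta(z_i)$, and $\|z_i\|_X\to\|z\|_X$. Hence $\sup_XJ^\delta=\sup_{X_0}J^\delta$, and Lemma~\ref{l:basic}~i) extends from $X_0$ to $X$ after enlarging $R_0$.

i), ii) For $\delta\le\delta_1$, truncate the spatial arguments of $V$ and $g_j$ at $\pm(R_0+\delta_1)$. By Lemma~\ref{l:basic}~i) this does not change the set of $\delta$-modes. We may therefore assume global Lipschitz constants $L$ and $\Lambda$.

The scaling $u(t)=\delta\tilde u(t/\delta^2)$ reduces the radius to one. It replaces $L,\Lambda,T,d_0$ by $\delta^3L,\delta\Lambda,T/\delta^2,d_0/\delta^2$, and it multiplies slopes by $\delta$. Proposition~\ref{p:tube} thus provides a $\delta$-mode in $E$ that satisfies \eqref{e:main}. For small $\delta$ its second part applies, and we may take
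\begin{equation}\label{e:C}
C=C(n)\bigl(\delta^2L+LT+\Lambda\bigr).
\end{equation}

Now let $z^*\in X$ be any $\delta$-mode. Add $L\,(|x-z^*(t)|-\delta)_+$ to $V$. This leaves $J^\delta(z^*)$ unchanged. It strictly decreases $J^\delta(z)$ for every $z\ne z^*$ with $J^\delta(z)>0$, because $B^\delta(z)\cap X_0$ contains a nonempty open set of paths that leave the closed tube around $z^*$. So $z^*$ is the only $\delta$-mode of the new problem. It must be the one provided above, with $2L$ in place of $L$. This proves i) and ii). It also shows that, for globally Lipschitz $V$ and $g_j$ and small $\delta$, \eqref{e:C} is valid for every $\delta$-mode.

iii) By Lemma~\ref{l:basic}~ii) on $X_0$, we may assume that $z^\delta\to\bar z$ uniformly, where $\bar z$ minimises $I$. The Euler--Lagrange equation reads $\langle\bar z,k\rangle_E=-D\Phi(\bar z)k$. By the Cameron--Martin formula, $z^\delta-\bar z$ is therefore a $\delta$-mode for
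\[
\tilde\Phi(u)=\Phi(\bar z+u)-\Phi(\bar z)-D\Phi(\bar z)u .
\]
This potential has the form \eqref{e:Phi}, with functions $\tilde V,\tilde g_j$ that vanish at $x=0$ together with their $x$-derivatives. Given $A>0$, choose $\rho>0$ such that they are $A$-Lipschitz on $[-\rho,\rho]$. For $\rho_1<\rho/4$ put
\[
\check V(t,x)=\tilde V\bigl(t,(x\wedge\rho_1)\vee(-\rho_1)\bigr)+A\,(|x|-\rho_1)_+ ,
\]
and define $\check g_j$ likewise. These functions are globally $A$-Lipschitz and at least $-A\rho_1$. They dominate $\tilde V,\tilde g_j$ on $[-\rho,\rho]$, with equality on $[-\rho_1,\rho_1]$.

Let $\delta$ be so small that $\|z^\delta-\bar z\|_X+\delta\le\rho_1$, and let $z\in X_0$. If $\|z\|_X<\rho/2$, the corresponding ball masses satisfy
\[
\check J^\delta(z)\le\tilde J^\delta(z)\le\tilde J^\delta(z^\delta-\bar z)=\check J^\delta(z^\delta-\bar z).
\]
If $\|z\|_X\ge\rho/2$, then \eqref{e:upper} gives
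\[
\check J^\delta(z)\le\check J^\delta(0)\exp\Bigl(2(T+n+1)A\rho_1-\frac{\rho^2}{32T}\Bigr)\le\check J^\delta(0),
\]
provided $\rho_1$ was chosen small enough. Thus $z^\delta-\bar z$ is a $\delta$-mode for $\check V,\check g_j$. By \eqref{e:C}, for all small $\delta$ in the sequence,
\[
|(z^\delta-\bar z)'(t)|\le C(n,T)\,A\Bigl(1+\sum_{j=1}^n\log_+\frac{\delta^2}{|t-t_j|}\Bigr).
\]
Since $A$ was arbitrary, iii) follows.
\end{proof}

The proof uses the order structure of the real line, so it does not cover vector-valued diffusions. We do not claim that the logarithms in \eqref{e:main} are necessary.

\section{Applications in Fluid Mechanics and Conditioned Diffusions}\label{s:appl}

\subsection{Fluid Mechanics}

In the Navier--Stokes example of \cite[\S5]{DLSV}, $X$ is the $L^2$ space of mean-zero, divergence-free fields on the two-dimensional torus. The prior covariance is the inverse square of the Stokes operator. Prior draws lie in $H^s$ only for $s<1$, and $E=H^2$. For any potential satisfying Assumption~\ref{a:phi}, Theorem~\ref{t:diag} shows that the Fourier coefficients of every $\delta$-mode are $O(|k|^{-4})$, uniformly for $\delta\le\delta_1$. The centres therefore lie in $H^s$ for every $s<3$. Along subsequences they converge in these spaces to minimisers of $I$.

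\subsection{Conditioned Diffusions}

Consider $du=F'(u)\,dt+\sigma\,dW$ with $u(0)=u^-$, and put $\Psi=(F'^2+\sigma^2F'')/(2\sigma^2)$. Suppose that $F\in C^3$, that $F$ is bounded above, and that $\Psi$ is bounded below. The double-well example of \cite[\S6.4]{DLSV} has these properties.

Subtract the mean $m_0$ of the Gaussian reference measure and divide by $\sigma$. The three potentials derived in \cite[\S\S6.1--6.3]{DLSV} then take the form \eqref{e:Phi}, with $V(t,x)=\Psi(m_0(t)+\sigma x)$. For the unconditioned diffusion, $n=0$ and $g_1(x)=-\sigma^{-2}F(u^-+\sigma x)$. For the bridge, $n=0$ and we are in the pinned case. For smoothing, the terminal term is as in the unconditioned case, and observations $y_j$ with noise variance $\gamma^2$ contribute $g_j(x)=(y_j-u^--\sigma x)^2/(2\gamma^2)$.

By Theorem~\ref{t:tube}, in all three problems a most probable tube exists for every width, and its centre has finite Onsager--Machlup action. In the first two problems the centre is Lipschitz. As the width tends to zero, the centres approach the set of most likely paths in $H^1$, and their action tends to $\min I$.

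\begin{thebibliography}{99}

\bibitem{AD} R. Ahlswede and D. E. Daykin, An inequality for the weights of two families of sets, their unions and intersections, \emph{Z. Wahrsch. Verw. Gebiete} 43 (1978), 183--185.

\bibitem{BT} A. Baernstein II and B. A. Taylor, Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space, \emph{Duke Math. J.} 43 (1976), 245--268.

\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.

\bibitem{BGNR} A. Buonocore, V. Giorno, A. G. Nobile and L. M. Ricciardi, On the two-boundary first-crossing-time problem for diffusion processes, \emph{J. Appl. Probab.} 27 (1990), 102--114.

\bibitem{Can} J. R. Cannon, \emph{The One-Dimensional Heat Equation}, Addison-Wesley, 1984.

\bibitem{DLSV} M. Dashti, K. J. H. Law, A. M. Stuart and J. Voss, MAP estimators and their consistency in Bayesian nonparametric inverse problems, \emph{Inverse Problems} 29 (2013), 095017.

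\bibitem{HS} P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, \emph{Acta Math.} 115 (1966), 271--310.

\bibitem{KA1} J. Kappler and R. Adhikari, Stochastic action for tubes: connecting path probabilities to measurement, arXiv:2006.16816.

\bibitem{KA2} J. Kappler and R. Adhikari, Sojourn probabilities in tubes and pathwise irreversibility for It\^o processes, arXiv:2009.04250v1.

\bibitem{KR} S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities I, \emph{J. Multivariate Anal.} 10 (1980), 467--498.

\bibitem{KW} I. Klebanov and P. Wacker, Maximum a posteriori estimators in $\ell^p$ are well-defined for diagonal Gaussian priors, \emph{Inverse Problems} 39 (2023), 065009.

\bibitem{Kre} R. Kretschmann, Are minimizers of the Onsager--Machlup functional strong posterior modes?, arXiv:2212.04275.

\bibitem{KLL} J. Kuelbs, W. V. Li and W. Linde, The Gaussian measure of shifted balls, \emph{Probab. Theory Related Fields} 98 (1994), 143--162.

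\bibitem{Lam} H. Lambley, Strong maximum a posteriori estimation in Banach spaces with Gaussian priors, \emph{Inverse Problems} 39 (2023), 125010.

\bibitem{LS} H. Lambley and T. J. Sullivan, An order-theoretic perspective on modes and maximum a posteriori estimation in Bayesian inverse problems, arXiv:2209.11517.

\bibitem{Sch} B. Schmidt, Most likely balls in Banach spaces: existence and nonexistence, \emph{Bull. Lond. Math. Soc.} (2024), doi:10.1112/blms.13025.

\end{thebibliography}

\end{document}
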